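# A Short Proof of Asymptotic Normality for the Integrated Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Covey showed that a median combining big data with a Poisson survey sample is asymptotically normal, with a variance no larger than that of the survey median. We give a short proof of this theorem. The event that the estimator lies below a threshold is governed by the sign of a sum whose characteristic function can be written down exactly. One application of dominated convergence then gives both the normal limit and its variance. The same calculation covers the population, survey and integrated estimators of any quantile.

# 1 Introduction

A large non-probability data source can be made representative by using a survey to account for the units that it misses. Kim and Tam [1] estimate means and totals in this way. Covey [2] inserts their weights into the survey median of Kuk [3], and his main result gives the limiting distributions of the population, survey and integrated medians. The proof uses six lemmas and a consistency theorem to verify the conditions of a general result on m-estimators (Theorem 5.23 of van der Vaart [4]), which itself rests on empirical process theory. It also needs a weighted Glivenko-Cantelli theorem and a bound on the spacings of order statistics.

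Other methods are available. Functional limit theorems for survey data, such as those of Boistard, Lopuhaä and Ruiz-Gazen [5], cover many designs but require a tightness argument. The convexity method of Hjort and Pollard [6] is lighter: it uses two lemmas on convex functions, a quadratic expansion with a remainder bound, and the central limit theorem.

The shortest established route that we know, and the closest to ours, converts an inequality for a quantile into an inequality for a sum. This inversion is classical; see Smirnov [7], and Woodruff [8] for surveys. The summands depend on a threshold that moves with the sample size. The movement is handled by the Berry-Esseen theorem in Section 2.3.3 of Serfling [9], by Lindeberg's theorem in Huber [10], and by comparison with a fixed threshold in Ghosh [11]; see also Wretman [12]. To follow this route here, one would check that the weighted observations are independent, compute two moments of the weights, apply a central limit theorem, and justify moving the threshold.

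We keep the inversion and replace those four steps by one calculation. The three medians all come from Poisson samples, so the characteristic function of the sum is an explicit $n$th power. In its Taylor expansion, the inclusion probability cancels from the linear term, and its reciprocal survives in the quadratic term to give the variance. That reciprocal also bounds the quadratic term at every threshold, so the moving threshold needs no separate estimate. We use no objective function, preliminary consistency result, linear approximation of the estimator or prior central limit theorem.

The ingredients are not new individually. The expansion is the one in the textbook proof of the central limit theorem (Section 27 of Billingsley [13]), and the independence of Poisson sampling has long been exploited in survey asymptotics (Hájek [14]). Treating big data as a stratum sampled with certainty underlies Kim and Tam [1] and is explicit in Čiginas, Burakauskaitė and Kim [15]. Our contribution is to combine them into a direct proof of Covey's theorem.

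Section 2 puts the three estimators in a common form. Sections 3 and 4 state the results on consistency and asymptotic normality, and Section 5 concludes. The proofs, for arbitrary quantiles, are in the appendix in Section 7. The main argument consists of Lemmas 7.1 and 7.2 and Theorem 7.2.

# 2 Integrated Estimation

Units $j=1,\ldots,n$ carry real values $X_j$ with distribution function $F$. Write $F^{-1}(v)=\inf\{x:F(x)\ge v\}$, and let $\theta_0=F^{-1}(1/2)$ be the superpopulation median. The indicators $\alpha_j$ and $\delta_j$ record membership of the survey sample $A$ and the big-data stratum $B$. The survey inclusion probability is $\pi_j$, and $d_j=1/\pi_j$.

Given nonnegative weights $w_1,\ldots,w_n$ with a positive total, sort the values as $X_{(1)}\le\cdots\le X_{(n)}$. Let $C_k$ be the share of the total weight carried by the first $k$ of them, with $C_0=0$. For $0<p<1$, put

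$$l=\min\{k:C_k\ge p\},\qquad u=\min\{k:C_k>p\}.$$

We call any point of $[X_{(l)},X_{(u)}]$ a *weighted $p$-quantile*. The *weighted median* is the midpoint of this interval for $p=1/2$. If every weight is zero, these estimators may be given any value.

The population median $\hat\theta_n$, survey median $\hat\theta_n^A$ and integrated median $\hat\theta_n^{DI}$ use the weights

$$1,\qquad \alpha_jd_j,\qquad \delta_j+(1-\delta_j)\alpha_jd_j,$$

respectively. Each of these has the form $w_j=a_j/q_j$, as in the following table. For the last row, consider $\delta_j=0$ and $\delta_j=1$ separately.

| Estimator | Sample | $a_j$ | $q_j$ | $1/q_j$ |
|---|---|---|---|---|
| $\hat\theta_n$ | all units | $1$ | $1$ | $1$ |
| $\hat\theta_n^A$ | $A$ | $\alpha_j$ | $\pi_j$ | $d_j$ |
| $\hat\theta_n^{DI}$ | $A\cup B$ | $\max(\alpha_j,\delta_j)$ | $\max(\pi_j,\delta_j)$ | $d_j-\delta_j(d_j-1)$ |

If $A$ is a Poisson sample, then every row describes a Poisson sample with indicators $a_j$ and inclusion probabilities $q_j$. There is therefore only one estimator to analyse.

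# 3 Consistency

The next result is Theorem 3.1 of Covey [2]. Our proof of asymptotic normality does not depend on it, but it follows quickly from the same inversion.

**Theorem 3.1**
*Suppose that:*

a) *$F^{-1}$ is continuous at $1/2$.*

b) *The triples $(X_j,\pi_j,\delta_j)$, $j\ge1$, are independent and identically distributed (i.i.d.).*

c) *$\pi_j>0$ almost surely.*

d) *The survey is a Poisson sample: given all the triples, the $\alpha_j$ are independent Bernoulli$(\pi_j)$ variables.*

*Then $\hat\theta_n$, $\hat\theta_n^A$ and $\hat\theta_n^{DI}$ all converge almost surely to $\theta_0$.*

Assumption b) allows any dependence within a triple, so the big data may have arbitrary selection bias. Assumption d) spells out the Poisson design of [2]. It is worded unit by unit there, and conditional independence across units is used in the proof of Lemma 8.4 of that paper.

# 4 Asymptotic Normality and Efficiency of the Integrated Median

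The main result is Theorem 4.1 of Covey [2]. We write $\Rightarrow$ for convergence in distribution.

**Theorem 4.1**
*In addition to the assumptions of Theorem 3.1, suppose that:*

a) *$\mathbb E[d_j]<\infty$.*

b) *On a neighbourhood of $\theta_0$, the law of $X_j$ given $\alpha_j=1$ has a density with a positive lower bound.*

*If $f(\theta_0)=F'(\theta_0)$ is the density of $X_j$ at $\theta_0$, then $f(\theta_0)>0$ and*

$$\sqrt n(\hat\theta_n-\theta_0)\Rightarrow N(0,V),\qquad V=\frac1{4f(\theta_0)^2},$$

$$\sqrt n(\hat\theta_n^A-\theta_0)\Rightarrow N(0,V^A),\qquad V^A=V+\frac{\mathbb E[d_j-1]}{4f(\theta_0)^2},$$

$$\sqrt n(\hat\theta_n^{DI}-\theta_0)\Rightarrow N(0,V^{DI}),\qquad V^{DI}=V^A-\frac{\mathbb E[\delta_j(d_j-1)]}{4f(\theta_0)^2}.$$

All three variances equal $\mathbb E[1/q_j]/(4f(\theta_0)^2)$, with $q_j$ read from the table. The efficiency ordering $V\le V^{DI}\le V^A$ thus comes from $1\ge\max(\pi_j,\delta_j)\ge\pi_j$. Integration gives a strict improvement exactly when $\Pr(\delta_j=1,\ \pi_j<1)>0$.

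A density can be altered at a single point, so the symbol $f(\theta_0)$ needs a definite meaning. The statement in [2] leaves this implicit, and its proof takes $f$ to be continuous at $\theta_0$. We use only the weaker property $f(\theta_0)=F'(\theta_0)$. The next result shows that this covers every case in which the conclusion is true.

**Proposition 4.1**
*Adopt the assumptions of Theorem 3.1 and Assumptions a) and b) of Theorem 4.1. If any one of the three limits holds with a number $b>0$ in place of $f(\theta_0)$, then $F'(\theta_0)$ exists and equals $b$.*

For example, let the density be $1/2$ on $[-1,0]$ and $1$ on $(0,1/2]$, with $\pi_j=1/2$ and $\delta_j=0$. All the lettered assumptions hold, but $F$ has a corner at its median, so no choice of $f(0)$ makes the stated limits valid. For unweighted quantiles, this dependence on the local shape of $F$ goes back to Smirnov [7].

Our proof uses Assumption b) of Theorem 4.1 only to see that $F'(\theta_0)$ is positive. The general version, Theorem 7.2, needs no density away from the quantile and no moments of $X_j$.

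# 5 Conclusion

The limiting distribution of the integrated median follows from an inversion and one expansion of a characteristic function. The calculation also explains the efficiency gain: the variance is proportional to the mean reciprocal inclusion probability, and integration raises that probability to one on the big-data stratum.

The proof has two natural limits. The inversion needs nonnegative weights, which calibration can fail to provide. The exact formula needs independent selection, so designs of fixed size would require a further argument.

# 6 References

[1] Kim J-K, Tam S-M. Data Integration by Combining Big Data and Survey Sample Data for Finite Population Inference. International Statistical Review. 2021;89(2):382-401.

[2] Covey R. Integrating Big Data and Survey Data for Efficient Estimation of the Median. arXiv:2306.16089; 2023.

[3] Kuk AYC. Estimation of Distribution Functions and Medians under Sampling with Unequal Probabilities. Biometrika. 1988;75(1):97-103.

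[4] van der Vaart AW. Asymptotic Statistics: Cambridge University Press; 1998.

[5] Boistard H, Lopuhaä HP, Ruiz-Gazen A. Functional Central Limit Theorems for Single-Stage Sampling Designs. arXiv:1509.09273; 2015.

[6] Hjort NL, Pollard D. Asymptotics for Minimisers of Convex Processes. Preprint, 1993; arXiv:1107.3806.

[7] Smirnov NV. Limit Distributions for the Terms of a Variational Series. American Mathematical Society Translation No. 67; 1952.

[8] Woodruff RS. Confidence Intervals for Medians and Other Position Measures. Journal of the American Statistical Association. 1952;47:635-46.

[9] Serfling RJ. Approximation Theorems of Mathematical Statistics: Wiley; 1980.

[10] Huber PJ. Robust Estimation of a Location Parameter. Annals of Mathematical Statistics. 1964;35(1):73-101.

[11] Ghosh JK. A New Proof of the Bahadur Representation of Quantiles and an Application. Annals of Mathematical Statistics. 1971;42(6):1957-61.

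[12] Wretman J. A Simple Derivation of the Asymptotic Distribution of a Sample Quantile. Scandinavian Journal of Statistics. 1978;5:123-4.

[13] Billingsley P. Probability and Measure. 3rd ed: Wiley; 1995.

[14] Hájek J. Asymptotic Theory of Rejective Sampling with Varying Probabilities from a Finite Population. Annals of Mathematical Statistics. 1964;35(4):1491-523.

[15] Čiginas A, Burakauskaitė I, Kim JK. Toward Design-Based Inference for Data Integration. arXiv:2605.05930; 2026.

# 7 Appendix

Assumptions b), c) and d) of Theorem 3.1 hold throughout. Fix $0<p<1$ and one row of the table in Section 2. Let $\vartheta_0=F^{-1}(p)$, and let the random variable $\hat\vartheta_n$ be any weighted $p$-quantile for the weights $w_j=a_j/q_j$. With $I$ denoting an indicator, define

$$\psi_j(x)=I(X_j\le x)-p,\qquad S_n(x)=\sum_{j=1}^n\frac{a_j}{q_j}\,\psi_j(x).$$

We drop the subscript $j$ for a generic unit, and write $\Phi$ for the standard normal distribution function.

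Apart from dominated convergence, the only limit theorem in the main argument is Lévy's continuity theorem: if $\mathbb E[e^{\mathrm isZ_n}]\to\mathbb E[e^{\mathrm isZ}]$ for every real $s$, then $Z_n\Rightarrow Z$ (Theorem 26.3 of Billingsley [13]).

**Lemma 7.1**
*For every real $x$,*

$$\{S_n(x)>0\}\subseteq\{\hat\vartheta_n\le x\}\subseteq\{S_n(x)\ge0\}.$$

*Proof.*

If all weights vanish, then $S_n(x)=0$ and both inclusions hold. Otherwise let $k$ count the observations not exceeding $x$, so that $S_n(x)=(C_k-p)\sum_jw_j$. If $S_n(x)>0$, then $u\le k$, so $\hat\vartheta_n\le X_{(u)}\le x$. If $\hat\vartheta_n\le x$, then $X_{(l)}\le x$, so $l\le k$ and $S_n(x)\ge0$.

∎

**Theorem 7.1**
*If $F^{-1}$ is continuous at $p$, then $\hat\vartheta_n\to\vartheta_0$ almost surely.*

*Proof.*

Fix $\varepsilon>0$. By continuity, $F^{-1}(v)\le\vartheta_0+\varepsilon$ for some $v>p$. Together with the definition of $\vartheta_0$, this gives $F(\vartheta_0-\varepsilon)<p<F(\vartheta_0+\varepsilon)$.

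The pairs $(X_j,w_j)$ are i.i.d., because a Poisson sample can be generated as $\alpha_j=I(U_j\le\pi_j)$ from i.i.d. uniform variables independent of the triples. Since $\mathbb E[w\mid X]=1$, the strong law of large numbers gives $S_n(x)/n\to F(x)-p$ almost surely for each $x$. Hence, almost surely, $S_n(\vartheta_0-\varepsilon)<0<S_n(\vartheta_0+\varepsilon)$ for all large $n$. For those $n$, Lemma 7.1 gives $|\hat\vartheta_n-\vartheta_0|\le\varepsilon$. Now let $\varepsilon$ run through $1,1/2,1/3,\ldots$

∎

*Proof of Theorem 3.1.*

Apply Theorem 7.1 with $p=1/2$ to each row of the table.

∎

**Lemma 7.2**
*Suppose that $\mathbb E[1/q]<\infty$ and $\Pr(X=\vartheta_0)=0$. If $x_n\to\vartheta_0$ and $\sqrt n\,(F(x_n)-p)\to c\in\mathbb R$, then*

$$\Pr(\hat\vartheta_n\le x_n)\to\Phi(c/\sigma),\qquad\text{where }\ \sigma^2=\mathbb E\left[\frac{\psi(\vartheta_0)^2}{q}\right]\in(0,\infty).$$

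*Proof.*

Fix a real $s$ and put $y_{nj}=s\psi_j(x_n)/(q_j\sqrt n)$. Given the triples, the $a_j$ are independent Bernoulli$(q_j)$ variables, and the triples themselves are i.i.d. Therefore

$$\mathbb E\left[e^{\mathrm isS_n(x_n)/\sqrt n}\right]=\mathbb E\left[\prod_{j=1}^n\left(1-q_j+q_je^{\mathrm iy_{nj}}\right)\right]=\left(1+\frac{z_n}{n}\right)^n,\tag{1}$$

where $z_n=\mathbb E[nq(e^{\mathrm iy_n}-1)]$. Taylor's formula reads $e^{\mathrm iy}-1=\mathrm iy-\tfrac12y^2r(y)$, where $r(y)=2\int_0^1(1-v)e^{\mathrm ivy}\,dv$ is continuous and $|r(y)|\le r(0)=1$. Substituting gives the identity

$$z_n=\mathrm is\sqrt n\,\big(F(x_n)-p\big)-\frac{s^2}{2}\,\mathbb E\left[\frac{\psi(x_n)^2\,r(y_n)}{q}\right].$$

The last integrand is bounded in modulus by $1/q$. It converges almost surely to $\psi(\vartheta_0)^2/q$, because $y_n\to0$ and $X\ne\vartheta_0$ almost surely. By dominated convergence, $z_n\to\mathrm isc-s^2\sigma^2/2$.

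Thus (1) tends to $\exp(\mathrm isc-s^2\sigma^2/2)$, and $S_n(x_n)/\sqrt n\Rightarrow N(c,\sigma^2)$. The limit has no atom at zero, so $\Pr(S_n(x_n)>0)$ and $\Pr(S_n(x_n)\ge0)$ both tend to $\Phi(c/\sigma)$. By Lemma 7.1, $\Pr(\hat\vartheta_n\le x_n)$ lies between them.

∎

**Theorem 7.2**
*Suppose that $\mathbb E[1/q]<\infty$ and that $F$ has a derivative $f(\vartheta_0)>0$ at $\vartheta_0$. Then*

$$\sqrt n(\hat\vartheta_n-\vartheta_0)\Rightarrow N\left(0,\ \frac{\mathbb E[\psi(\vartheta_0)^2/q]}{f(\vartheta_0)^2}\right).$$

*Proof.*

Since $F$ is continuous at $\vartheta_0$, we have $\Pr(X=\vartheta_0)=0$ and $F(\vartheta_0)=p$. For any real $t$, Lemma 7.2 applies to $x_n=\vartheta_0+t/\sqrt n$ with $c=tf(\vartheta_0)$, and gives

$$\Pr\big(\sqrt n(\hat\vartheta_n-\vartheta_0)\le t\big)\to\Phi\big(tf(\vartheta_0)/\sigma\big).$$

∎

*Proof of Theorem 4.1.*

We argue for general $p$, reading the assumptions at $\vartheta_0$. In every row, $\mathbb E[1/q]\le\mathbb E[d]<\infty$. If $\kappa>0$ is the lower bound in Assumption b), then for $x<x'$ near $\vartheta_0$,

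$$F(x')-F(x)\ge\Pr(x<X\le x',\ \alpha=1)\ge\kappa\,\mathbb E[\pi]\,(x'-x).\tag{2}$$

Hence $f(\vartheta_0)>0$ and Theorem 7.2 applies. Put

$$g=\psi(\vartheta_0)^2=(1-p)^2I(X\le\vartheta_0)+p^2I(X>\vartheta_0),$$

which has mean $p(1-p)$. The last column of the table gives the variances

$$V=\frac{p(1-p)}{f(\vartheta_0)^2},\qquad V^A=V+\frac{\mathbb E[(d-1)g]}{f(\vartheta_0)^2},\qquad V^{DI}=V^A-\frac{\mathbb E[\delta(d-1)g]}{f(\vartheta_0)^2}.$$

For $p=1/2$ we have $g=1/4$, and these are the variances in Theorem 4.1.

∎

Because $\hat\vartheta_n$ may be any random point of $[X_{(l)},X_{(u)}]$, this also proves the general quantile result, Theorem 8.2 of Covey [2]. The factor $4$ in the denominator of $V$ in that statement is a misprint; the value derived in its proof agrees with ours.

*Proof of Proposition 4.1.*

Again $p$ may be arbitrary. For $x$ near $\vartheta_0$, Assumption b) of Theorem 4.1 gives $\mathbb E[\pi I(X=x)]=\Pr(X=x,\ \alpha=1)=0$. Since $\pi>0$, it follows that $\Pr(X=x)=0$. Thus $F$ is continuous near $\vartheta_0$, and it is strictly increasing there by (2).

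For each real $c$ we can therefore choose $x_n\to\vartheta_0$ with $F(x_n)=p+c/\sqrt n$ for all large $n$. Fix $t$ and put $x_n'=\vartheta_0+t/\sqrt n$. Lemma 7.2 and the assumed limit give, respectively,

$$\Pr(\hat\vartheta_n\le x_n)\to\Phi(c/\sigma),\qquad\Pr(\hat\vartheta_n\le x_n')\to\Phi(bt/\sigma).$$

If $c<bt$, then $x_n<x_n'$ eventually, and if $c>bt$, then $x_n>x_n'$ eventually. Applying $F$ and letting $c$ approach $bt$ from either side shows that $\sqrt n\,(F(x_n')-p)\to bt$.

Taking $t=\pm1$, the quotient $(F(\vartheta_0+h)-F(\vartheta_0))/h$ tends to $b$ along $h=\pm n^{-1/2}$. The ratio of consecutive terms of $n^{-1/2}$ tends to one and $F$ is monotone, so the quotient tends to $b$ as $h\to0$.

∎
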